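\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Error Bounds for Influence Estimation in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data cleansing for generative adversarial networks (GANs) rests on predicting, without retraining, how the parameters move when one of $N$ training instances is deleted. Terashita, Ohashi, and Hara bounded the error of the prediction obtained by differentiating through training. For a game that is $\mu$-strongly monotone on a fixed neighborhood, their bound has order $N^{-2}\mu^{-3}$, as do the standard guarantees for supervised learning. Under the hypotheses of their main theorem, we prove a bound that is never larger, in which the Lipschitz constant of the Jacobian is replaced by its deviation from an affine map. With one more bounded derivative, the error is $O(N^{-2}\mu^{-5/2})$ for every instance, in every dimension, and at every training step. For convex-concave games, the training time covered by the guarantee grows from $N^{1/2}$ to $N^{2/3}$. When the mean leverage of the instances is also bounded, the mean error is $O(N^{-2}\mu^{-3/2})$. Finally, we show that these exponents are optimal among estimators that use gradients and Hessians along the training path, and that further smoothness does not lower the exponent $5/2$.
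\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{generative} adversarial network (GAN)~\cite{goodfellow} can be improved by deleting the training instances that harm it. Retraining once per instance is too expensive, so the effect of each deletion is estimated from a single training run. Such \emph{influence estimators} were developed for supervised learning~\cite{kohliang,hara} and later for GANs~\cite{terashita21,toh}.

Terashita, Ohashi, and Hara~\cite{toh} analyzed two of them, based on iterative differentiation (ITD) and approximate implicit differentiation (AID). Their main theorem bounds the ITD error after any number of steps. For a $\mu$-strongly monotone game with $N$ instances, the influence is $O(N^{-1}\mu^{-1})$ and their error bound is $O(N^{-2}\mu^{-3})$. The bound is thus informative only if $\mu\gg N^{-1/2}$. The same cubic factor appears in supervised learning~\cite{koh19,sekhari,luo}, where it is a recognized obstacle to analyzing weakly regularized models~\cite{rubinstein}.

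The cubic factor comes from allowing two things at every step: (i) perturbations are damped as weakly as possible, and (ii) the update is as nonlinear as possible. For a smooth update these are incompatible, because a map that nearly attains its Lipschitz constant is nearly affine in the directions where it does so. We make this quantitative and sum the resulting inequality over the training path.

This paper makes the following contributions (see Table~\ref{tab}).
\begin{itemize}
\item We strengthen \cite[Theorem 1]{toh} under its own hypotheses (Theorem~\ref{th:itd}). With one more bounded derivative, its exponent $3$ becomes $5/2$. No convexity or convergence is needed. The AID bound improves accordingly (Theorem~\ref{th:aid}).
\item We bound the error of each instance by its leverage. This gives the exponent $3/2$ on average over the dataset (Theorem~\ref{th:mean}).
\item We prove matching lower bounds for the generator's parameters (Theorem~\ref{th:lower}).
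\end{itemize}

\begin{table}[h]
\centering
\caption{ITD Error, Uniformly in the Number of Steps, for a Game That Is $\mu$-Strongly Monotone on a Fixed Ball}
\label{tab}
\begin{tabular}{llcc}
\toprule
 & Smoothness of the Jacobian $J$ & Every instance & Mean, for bounded mean leverage\\
\midrule
\cite{toh} & $J$ Lipschitz & $O(N^{-2}\mu^{-3})$ & $O(N^{-2}\mu^{-3})$\\
This paper & $J$ Lipschitz & $\Theta(N^{-2}\mu^{-3})$ & $\Theta(N^{-2}\mu^{-2})$\\
This paper & $\partial J$ Lipschitz & $\Theta(N^{-2}\mu^{-5/2})$ & $\Theta(N^{-2}\mu^{-3/2})$\\
\bottomrule
\end{tabular}

\smallskip
$\Theta$ refers to the worst case over games, in the range where the error is below the scale of the influence itself.
\end{table}

\section*{Notation}
\noindent We write $\|\cdot\|$ for the Euclidean norm and for the operator norms it induces, and $\partial$ for the derivative of a map. Balls are closed. The letters $c$ and $C$ denote positive absolute constants.

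\section{Preliminaries}
\subsection{Minimax Problem and Adversarial Gradient Descent}
\noindent We use the setting of \cite{toh}. A generator $G$ with parameter $\varphi\in\R^{d_\varphi}$ minimizes, and a discriminator $D$ with parameter $\psi\in\R^{d_\psi}$ maximizes,
\begin{equation}\label{eq:V}
V(\varphi,\psi)=\frac1N\sum_{j=1}^N f(D(\psi,x_j))+\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}g(D(\psi,G(\varphi,z)))+R(\varphi,\psi).
\end{equation}
Here $x_1,\dots,x_N$ are the instances, $\mathcal Z$ is a finite set of latent variables, $f$ and $g$ are concave, and $R$ is a convex-concave regularizer. All these functions are $C^2$ in the parameters. Put $\theta=(\varphi,\psi)\in\R^d$, $f_j(\theta)=f(D(\psi,x_j))$, and
\[
v=(\nabla_\varphi V,-\nabla_\psi V),\qquad J=\partial v,\qquad S=\tfrac12(J+J^\top),\qquad Z=I-\eta J .
\]
Adversarial gradient descent (AGD) with learning rate $\eta>0$ runs $\theta^{(t+1)}=U(\theta^{(t)})$ for $T\ge1$ steps, where $U(\theta)=\theta-\eta v(\theta)$.

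\subsection{Influence and Its Estimators}
\noindent Deleting the term $f_j/N$ from $V$ gives the counterfactual run
\[
\theta^{(t+1)}_{-j}=U(\theta^{(t)}_{-j})+\Delta v_{-j}(\theta^{(t)}_{-j}),\qquad \theta^{(0)}_{-j}=\theta^{(0)},\qquad \Delta v_{-j}=-\frac{\eta}{N}\nabla f_j .
\]
The \emph{influence on parameters} is $\Delta\theta^{(T)}_{-j}=\theta^{(T)}_{-j}-\theta^{(T)}$. The ITD and AID estimators of \cite{toh} are
\[
\widehat{\Delta\theta}_{-j}=\sum_{t=0}^{T-1}Z(\theta^{(T-1)})\cdots Z(\theta^{(t+1)})\,\Delta v_{-j}(\theta^{(t)}),\qquad
\widetilde{\Delta\theta}_{-j}=\sum_{m=0}^{M-1}Z(\theta^{(T)})^m\,\Delta v_{-j}(\theta^{(T)}).
\]
Our main object is $\err_j=\|\widehat{\Delta\theta}_{-j}-\Delta\theta^{(T)}_{-j}\|$.

\section{Estimation Errors for Influence on Parameters}
\noindent This section recalls the previous bound and then states our upper and lower bounds. All proofs are in the Appendix.

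\subsection{Assumptions and the Previous Bound}
\noindent The constants below refer to a set $\cU\subseteq\R^d$.
\begin{assumption}\label{as:smooth}
On $\cU$, the Jacobian $J$ is $L_J$-Lipschitz, and $\|\nabla f_j\|\le NL_f$ and $\|\nabla^2f_j\|\le NL_{f'}$ for all $j$, where $L_J,L_f>0$.
\end{assumption}
\noindent With this normalization, $L_f$ and $L_{f'}$ are of order $1/N$. For $\sigma>0$ define
\[
A_t=\eta L_f\sum_{k=0}^{t-1}\sigma^k,\qquad
\Sigma_i=\eta\sum_{t=0}^{T-1}\sigma^{T-1-t}A_t^{\,i}\quad(i=1,2),\qquad
\tau=\eta\min\Big\{T,\frac1{|1-\sigma|}\Big\}.
\]
The number $A_T$ bounds the size of the influence, and $\tau$ is the effective training time.
\begin{assumption}\label{as:tube}
$\|Z\|\le\sigma$ on $\cU$, and for some $r_0\in[A_T,\infty]$ the set $\cU$ contains the balls of radius $r_0$ around $\theta^{(0)},\dots,\theta^{(T)}$.
\end{assumption}
\noindent The hypotheses of \cite[Theorem 1]{toh} are the case $\cU=\R^d$, $r_0=\infty$, $\sigma\ne1$. Its conclusion, with the geometric sums left unevaluated, is
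\begin{equation}\label{eq:old}
\err_j\le L_{f'}\Sigma_1+L_J\Sigma_2 .
\end{equation}
The second term is the cubic one.

\subsection{ITD Influence Estimator}
\noindent The constant $L_J$ measures how far $J$ is from being constant. We measure instead how far it is from being affine.
\begin{definition}
For finite $r\in(0,r_0]$, the \emph{affine defect} of $J$ is
\[
\Omega(r)=\max_{t<T}\ \min_{B}\ \sup_{0<\|h\|\le r}\frac{\|J(\theta^{(t)}+h)-J(\theta^{(t)})-B[h,\cdot]\|}{\|h\|},
\]
where $B$ ranges over symmetric bilinear maps $\R^d\times\R^d\to\R^d$.
\end{definition}
\noindent The minimum exists because the supremum is continuous and coercive in $B$. Taking $B=0$ gives $\Omega(r)\le L_J$.

\begin{theorem}\label{th:itd}
Under Assumptions~\ref{as:smooth} and~\ref{as:tube}, for every finite $r\in(0,r_0]$,
\[
\err_j\le L_{f'}\Sigma_1+\min\Big\{\frac{L_J}{2}\,\Sigma_2,\ \ 4\,\Omega(r)\,\Sigma_2+\frac{5A_T^2}{2r}\Big\}.
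\]
\end{theorem}
\noindent This bound never exceeds \eqref{eq:old}. The affine part of $J$ contributes only $5A_T^2/(2r)$, which, unlike $\Sigma_2$, contains no further sum over time. The gain is polynomial as soon as $J$ has a H\"older derivative.

\begin{assumption}\label{as:holder}
$J$ is differentiable, and $\|\partial J(\theta)-\partial J(\theta')\|\le K\|\theta-\theta'\|^\alpha$ on $\cU$ for some $K>0$ and $\alpha\in(0,1]$.
\end{assumption}
\noindent For smooth losses, regularizers, and activations, this holds with $\alpha=1$ on every bounded set.

\begin{corollary}\label{co:general}
Under Assumptions~\ref{as:smooth}--\ref{as:holder},
\[
\err_j\le L_{f'}\Sigma_1+A_T^2\Big(7(\tau K)^{\frac1{1+\alpha}}+\frac3{r_0}\Big).
\]
\end{corollary}
\noindent For $\sigma>1$, $\alpha=1$, and $r_0=\infty$, the last term is at most $7\eta^{5/2}L_f^2\sqrt K\,\sigma^{2T}/(\sigma-1)^{5/2}$. The corresponding term in \cite[Corollary 1]{toh} is $\eta^3L_f^2L_J\,\sigma^{2T-1}/(\sigma-1)^3$.

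We next specialize to convex-concave games, for which $S\succeq0$.
\begin{corollary}\label{co:monotone}
Let Assumptions~\ref{as:smooth} and~\ref{as:holder} hold with $\cU=\R^d$ and $\alpha=1$. If $S\succeq0$ and $\|J\|\le\lambda$ everywhere and $\eta^2\lambda^2T\le1$, then
\[
\err_j\le 2L_fL_{f'}(\eta T)^2+20L_f^2\sqrt K\,(\eta T)^{5/2}.
\]
\end{corollary}
\noindent The error is therefore negligible against the scale $L_f\eta T$ of the influence when $\eta T=o(N^{2/3})$. The bound \eqref{eq:old} gives this only for $\eta T=o(N^{1/2})$.

The remaining upper bounds use local strong monotonicity, as do \cite[Corollary 2 and Theorem 2]{toh}. We make explicit the margin that keeps the counterfactual run inside the neighborhood.
\begin{assumption}\label{as:mono}
$\cU$ is the ball of radius $\rho\in(0,\infty]$ around a zero $\theta^*$ of $v$. On $\cU$ we have $S\succeq\mu I$ and $\|J\|\le\lambda$, where $\mu>0$. Moreover, $\eta\le\mu/\lambda^2$ and $r_0:=\rho-\|\theta^{(0)}-\theta^*\|\ge2L_f/\mu$.
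\end{assumption}

\begin{corollary}\label{co:strong}
Assumptions~\ref{as:smooth} and~\ref{as:mono} imply Assumption~\ref{as:tube} with $\sigma=1-\eta\mu/2$, for every $T$. If Assumption~\ref{as:holder} also holds, then for every $T$,
\[
\err_j\le\mathcal E:=\frac{4L_fL_{f'}}{\mu^2}+\frac{4L_f^2}{\mu^2}\Big(7\Big(\frac{2K}{\mu}\Big)^{\frac1{1+\alpha}}+\frac3{r_0}\Big).
\]
\end{corollary}
\noindent For $\alpha=1$, the term of order $L_f^2L_J\mu^{-3}$ in \cite{toh} is thus replaced by $40L_f^2\sqrt K\mu^{-5/2}+12L_f^2/(\mu^2r_0)$.

\subsection{Role of the Lost Length}
\noindent Theorem~\ref{th:itd} follows two vectors through training. The influence travels forward, and a test direction travels backward through the matrices $Z^\top$. One step stretches each of them by at most $\sigma$, and we call the shortfall its \emph{lost length}. Lemma~\ref{le:step} bounds the nonlinearity of a step, as seen by these two vectors, by their lost lengths and the affine defect. A single step may still be strongly nonlinear. However, lost lengths telescope, so the total effect of such steps is bounded.

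\subsection{AID Influence Estimator}
\noindent The part of the AID error that persists as $T,M\to\infty$ improves in the same way.
\begin{theorem}\label{th:aid}
Let Assumptions~\ref{as:smooth}, \ref{as:holder}, and~\ref{as:mono} hold with $L_{f'}\le\mu/4$, and put $q=1-\eta\mu/4$. For all $T,M\ge1$,
\[
\|\widetilde{\Delta\theta}_{-j}-\Delta\theta^{(T)}_{-j}\|\le\mathcal E+\frac{2L_f}{\mu}\,q^{\min\{M,T\}}+\Big(3+\frac{4L_fL_J}{\mu^2}\Big)q^T\|\theta^{(0)}-\theta^*\| .
\]
\end{theorem}

\subsection{Mean Error over the Training Instances}
\noindent Data cleansing scores all instances, and few of their gradients may point in weakly damped directions. To use this, define the \emph{leverage} of instance $j$, its discounted sum, and the mean leverage by
\[
\ell_j^{(t)}=\nabla f_j(\theta^{(t)})^\top S(\theta^{(t)})^{-1}\nabla f_j(\theta^{(t)}),\qquad
\Lambda_j=\frac{\eta}{N^2}\sum_{t=0}^{T-1}\Big(1-\frac{\eta\mu}{16}\Big)^{T-1-t}\ell^{(t)}_j,\qquad
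\nu=\max_{t<T}\frac1N\sum_{j=1}^N\ell_j^{(t)} .
\]
\begin{theorem}\label{th:mean}
Let Assumptions~\ref{as:smooth} and~\ref{as:mono} hold with $L_{f'}\le\mu/16$. Let $T\ge1$, and let a finite $r\in(0,r_0]$ satisfy $r\,\Omega(r)\le\mu/2$. Then, for every $j$,
\[
\|\widehat{\Delta\theta}_{-j}\|^2\le49\Lambda_j,\qquad
\err_j\le C\Big(\frac{\Lambda_j}{r}+\frac{L_{f'}\sqrt{\Lambda_j}}{\mu}\Big).
\]
Consequently,
\[
\frac1N\sum_{j=1}^N\err_j\le C\Big(\frac{\nu}{N^2\mu\,r}+\frac{L_{f'}\sqrt\nu}{N\mu^{3/2}}\Big).
\]
\end{theorem}
\noindent The choice $r=\min\{r_0,\mu/(2L_J)\}$ is always allowed and gives $O(N^{-2}\mu^{-2})$ for bounded $\nu$. Under Assumption~\ref{as:holder} with $\alpha=1$, the choice $r=\min\{r_0,\sqrt{\mu/(2K)}\}$ gives $O(N^{-2}\mu^{-3/2})$.

The mean leverage is controlled whenever $D(\psi,x)=\psi^\top\Phi(x)$ is linear in $\psi$ and $(f')^2\le\kappa|f''|$ at the values $D(\psi^{(t)},x_j)$. Indeed, $S$ is block diagonal with $\psi$-block $-\nabla_\psi^2V$. Since the other terms of \eqref{eq:V} are concave in $\psi$,
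\[
-\nabla_\psi^2V\succeq\frac1N\sum_j|f''(D(\psi,x_j))|\,\Phi(x_j)\Phi(x_j)^\top\succeq\frac1{\kappa N}\sum_j\nabla_\psi f_j\nabla_\psi f_j^\top
\]
at each iterate. Multiplying by the inverse of the left side and taking traces gives $\nu\le\kappa d_\psi$. The logistic loss $f(a)=-\log(1+e^{-a})$ has $(f')^2/|f''|=e^{-a}$, so for this loss it suffices that the logits of the real instances are bounded below.

\subsection{Lower Bounds}
\noindent Call two GANs \emph{indistinguishable} if they have the same data and the same AGD iterates, and each term of \eqref{eq:V} has the same value, gradient, and Hessian at these iterates. ITD, AID, the Newton step~\cite{koh19}, and the estimator of \cite{luo} each return identical answers on such a pair.

\begin{theorem}\label{th:lower}
Let $N$ be even, $\mu,L_f>0$, $\eta\mu\le1/49$, and $T\ge3/(\eta\mu)$. Put $a=L_f/\mu$. In each case below there are two indistinguishable GANs with $d_\varphi=d_\psi=1$ that satisfy Assumptions~\ref{as:smooth}, \ref{as:holder}, and~\ref{as:mono} with $\rho=\infty$ and $L_{f'}=0$.
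\begin{enumerate}
\item For any prescribed $L_J,K>0$ and $\alpha\in(0,1]$, with $\lambda=7\mu$, their influences on the generator's parameter differ, for every $j$, by at least
\[
c\min\Big\{a,\ \frac{a^2L_J}{\mu},\ a^2\Big(\frac K\mu\Big)^{\frac1{1+\alpha}}\Big\}.
\]
\item Suppose $\mu\le1$, $\eta\le\mu/49$, and $L_f\le\mu^{3/2}/60$. Then both objectives can be taken real analytic, with $\lambda=7$ and with each derivative of order at least two bounded by a constant depending only on that order, while the influences on the generator's parameter differ by at least $cL_f^2\mu^{-5/2}$ for every $j$.
\end{enumerate}
In both cases $\nu=N^2L_f^2/(3\mu)$.
\end{theorem}
\noindent An estimator that cannot tell the two GANs apart errs by at least half of the difference on one of them, both for each $j$ and in the mean over $j$. This has several consequences.
\begin{itemize}
\item The exponent $2+1/(1+\alpha)$ in Corollary~\ref{co:strong} is optimal for each $\alpha$. The exponent $3$ is optimal if only $L_J$ is bounded, and no number of bounded derivatives lowers the exponent below $5/2$.
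\item Taking $\mu=3/(\eta T)$ with $T\ge441$ shows that the power $(\eta T)^{5/2}$ and the horizon $N^{2/3}$ in Corollary~\ref{co:monotone} are optimal.
\item Since $a^2=3\nu/(N^2\mu)$, the exponents $2$ and $3/2$ obtained from Theorem~\ref{th:mean} are optimal.
\item The lower bound does not depend on $\eta$. Hence a smaller learning rate does not make the limiting error arbitrarily small, contrary to the remark after \cite[Corollary 2]{toh}.
\end{itemize}

\section{Estimation Errors for Influence on GAN Evaluation Metrics}
\noindent In \cite{toh}, instances are scored by the change $\Delta E_{-j}=E(\theta_{-j}^{(T)})-E(\theta^{(T)})$ of an evaluation metric $E$, estimated by $\widehat{\Delta E}_{-j}=\ip{\nabla E(\theta^{(T)})}{\widehat{\Delta\theta}_{-j}}$. Suppose that $E$ is $L_E$-Lipschitz with $L_{E'}$-Lipschitz gradient on the ball of radius $A_T$ around $\theta^{(T)}$. Adding and subtracting $E(\theta^{(T)}+\widehat{\Delta\theta}_{-j})$ gives
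\[
|\widehat{\Delta E}_{-j}-\Delta E_{-j}|\le L_E\,\err_j+\tfrac12L_{E'}\|\widehat{\Delta\theta}_{-j}\|^2 .
\]
The squared norm is at most $A_T^2$. In the setting of Theorem~\ref{th:mean}, its mean is $O(\nu N^{-2}\mu^{-1})$. The rates in Table~\ref{tab} therefore hold for the scores too. The lower bounds carry over by taking $E(\theta)=\varphi$.

\section{Related Work: Accuracy of Influence Estimation}
\subsection{Error Bounds for Influence Estimators}
\noindent ITD and AID extend the estimators of Hara et al.~\cite{hara} and of Koh and Liang~\cite{kohliang}. For strongly convex minimization, errors cubic in $1/\mu$ are proved at the minimizer in \cite{koh19,sekhari}, and along the gradient descent path by Luo, Ren, and Barber~\cite{luo}. A recent horizon-uniform Lipschitz bound for unrolled Jacobians is also cubic~\cite[Lemma 7.1]{innerloop}. Deng et al.~\cite{deng} give a computable proxy for the error of trajectory-based estimators. To our knowledge, no earlier bound along the training path achieves the exponent $5/2$, even for convex minimization.

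Rubinstein and Hopkins~\cite{rubinstein} replace global strong convexity by conditions near the first Newton step, and obtain sharp rates for logistic regression with Gaussian features. Their results concern exact minimizers, and they neither imply nor follow from ours. Measuring an instance by its leverage is classical in regression diagnostics~\cite{pregibon}. Our lower bound uses a regularized version of the Dirac-GAN of Mescheder et al.~\cite{mescheder}.

\subsection{Curvature Inequalities from Higher Smoothness}
\noindent The idea that a sign constraint limits a derivative is not ours. Glaeser's inequality~\cite{glaeser} bounds the derivative of a smooth nonnegative function by its square root. Nesterov~\cite{nesterov} bounds the third derivative of a convex function in terms of its Hessian. The closest tool is \cite[Lemma 4.14]{monotone}, which bounds the second derivative of a monotone operator with Lipschitz second derivative, for use in Newton-type solvers. The exchange of arguments in our Lemma~\ref{le:step} is the classical identity behind Korn's inequality and the Christoffel symbols.

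These inequalities are pointwise. They suit an equilibrium, where one matrix $S(\theta^*)$ supplies the norm, and for this reason Theorem~\ref{th:aid} is the closest of our results to prior work. Along a training path there is no such fixed norm: the weakly damped directions rotate, and $\|\partial J\|$ can be of order one at every iterate. Our additions are a one-step inequality that requires no monotonicity, and a way to sum it along the path.

\section{Limitations and Open Directions}
\noindent The worst-case exponent $5/2$ needs the bound on $\|Z\|$ to hold within a distance of order $(\tau K)^{-1/2}$ of the path. If strong monotonicity holds only within a distance of order $\mu/L_J$, the term $1/r_0$ restores the cubic rate. Deep GANs need not be monotone at all. Theorem~\ref{th:itd} applies to them but keeps the factor $\sigma^{2T}$, and our lower bounds do not address that exponential regime. We also do not claim that the terms containing $L_{f'}$ are optimal. Estimators that use third derivatives, as well as minibatch and momentum training, remain to be studied.

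\section{Conclusion}
\noindent The error of influence estimation is governed by how far the Jacobian is from being affine. For smooth GANs, this lowers the cubic dependence on the effective training time to the power $5/2$. For strongly monotone games with bounded mean leverage, the mean error has the power $3/2$. Both exponents are optimal for estimators built from gradients and Hessians along the training path.

\appendices
\section{Proofs of the Theoretical Results}
\noindent Fix $j$. Let $y_t=\theta_{-j}^{(t)}-\theta^{(t)}$, let $\hat y_t$ be the ITD estimate after $t$ steps, and let $e_t=y_t-\hat y_t$. Put
\[
W_t(h)=U(\theta^{(t)}+h)-U(\theta^{(t)}),\qquad Z_t=Z(\theta^{(t)}),\qquad b_t=\Delta v_{-j}(\theta^{(t)}),\qquad b'_t=\Delta v_{-j}(\theta^{(t)}+y_t)-b_t .
\]
Then $y_0=\hat y_0=0$ and
\begin{equation}\label{eq:rec}
y_{t+1}=W_t(y_t)+b_t+b_t',\qquad \hat y_{t+1}=Z_t\hat y_t+b_t,\qquad
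e_{t+1}=Z_te_t+\big(W_t(y_t)-Z_ty_t\big)+b'_t .
\end{equation}
Under Assumptions~\ref{as:smooth} and~\ref{as:tube}, if $\|y_t\|\le r_0$ then
\begin{equation}\label{eq:basic}
\|W_t(y_t)\|\le\sigma\|y_t\|,\qquad \|b_t+b_t'\|\le\eta L_f,\qquad\|b_t'\|\le\eta L_{f'}\|y_t\| .
\end{equation}
By induction, $\|y_t\|$ and $\|\hat y_t\|$ are at most $A_t\le r_0$ for all $t\le T$. We also use $\sigma^{T-t}A_t\le A_T$, which is immediate from the definition of $A_t$.

\subsection{Proof of Theorem~\ref{th:itd}}
\noindent We first treat one step and then sum over the steps.

\begin{lemma}\label{le:step}
Let $W$ be a $C^1$ map from the ball $\{\|h\|\le r\}\subset\R^d$ to $\R^d$, with $W(0)=0$ and $Z=\partial W(0)$. Suppose that on this ball $\|\partial W(h)\|\le\sigma$ and $\|\partial W(h)-Z-B[h,\cdot]\|\le\omega\|h\|$, where $B$ is symmetric and bilinear. Then for $\|y\|\le r$ and every $p\in\R^d$,
\[
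|\ip{p}{W(y)-Zy}|\le\frac2r\|p\|\|y\|\big(\sigma\|y\|-\|W(y)\|\big)+\frac1{2r}\|y\|^2\big(\sigma\|p\|-\|Z^\top p\|\big)+4\omega\|p\|\|y\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume $y\neq0$ and $\|p\|=1$. Put $s=\sigma+\omega r$, $\delta_1=\sigma-\|W(y)\|/\|y\|$, and $\delta_2=\sigma-\|Z^\top p\|$. On pairs $(u,w)\in\R^d\times\R^d$ define the quadratic forms
\[
Q(u,w)=\frac s2\big(\|u\|^2+\|w\|^2\big)-\ip{w}{Zu},\qquad F_h(u,w)=\ip{w}{B[h,u]} .
\]
For a unit vector $h$, the hypotheses at $\pm rh$ give $\|Z\pm rB[h,\cdot]\|\le s$. Hence $\ip{w}{Zu}\pm rF_h(u,w)\le s\|u\|\|w\|$, and so
\begin{equation}\label{eq:FQ}
r|F_h|\le Q\qquad\text{for every unit vector }h.
\end{equation}
Let $u=y/\|y\|$. Choose unit vectors $w$ and $z$ with $\ip{w}{W(y)}=\|W(y)\|$ and $\ip{p}{Zz}=\|Z^\top p\|$. Set $\xi=(u,w)$ and $\zeta=(z,p)$. Since $B[u,z]=B[z,u]$,
\[
\ip{p}{B[u,u]}=\tfrac12\big(F_u(\xi+\zeta)-F_u(\xi-\zeta)\big)-F_z(\xi).
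\]
By \eqref{eq:FQ} and the parallelogram law for $Q$,
\begin{equation}\label{eq:korn}
r|\ip{p}{B[u,u]}|\le2Q(\xi)+Q(\zeta).
\end{equation}
Here $Q(\zeta)=\delta_2+\omega r$. To bound $Q(\xi)$, integrate $\partial W$ along the segment from $0$ to $y$:
\begin{equation}\label{eq:taylor}
\|W(y)-Zy-\tfrac12B[y,y]\|\le\tfrac12\omega\|y\|^2 .
\end{equation}
Take the inner product with $w$, divide by $\|y\|$, and use $\ip{w}{Zu}=s-Q(\xi)$, $\|y\|\le r$, and \eqref{eq:FQ}. This gives
\[
\sigma-\delta_1\le s-Q(\xi)+\tfrac12\|y\|F_u(\xi)+\tfrac12\omega r\le\sigma-\tfrac12Q(\xi)+\tfrac32\omega r,
\]
that is, $Q(\xi)\le2\delta_1+3\omega r$. Now \eqref{eq:korn} yields $|\ip{p}{B[u,u]}|\le(4\delta_1+\delta_2)/r+7\omega$. By \eqref{eq:taylor},
\[
|\ip{p}{W(y)-Zy}|\le\|y\|^2\Big(\frac{4\delta_1+\delta_2}{2r}+4\omega\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:sum}
Let Assumptions~\ref{as:smooth} and~\ref{as:tube} hold, let $r\in(0,r_0]$ be finite, and let $0\le t_0\le T$. If $\|y_t\|\le r$ for $t_0\le t<T$, then
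\begin{align*}
\|e_T\|\le{}&\sigma^{T-t_0}\|e_{t_0}\|+\frac1{2r}\max_{t_0\le t<T}\sigma^{T-t}\|y_t\|^2\\
&+\sum_{t=t_0}^{T-1}\sigma^{T-1-t}\Big[\frac2r\|y_t\|\big(\sigma\|y_t\|-\|W_t(y_t)\|\big)+4\eta\Omega(r)\|y_t\|^2+\eta L_{f'}\|y_t\|\Big],
\end{align*}
where an empty maximum is zero.
\end{lemma}
\begin{proof}
Let $p_T$ be a unit vector with $\ip{p_T}{e_T}=\|e_T\|$, and put $p_t=Z_t^\top p_{t+1}$. By \eqref{eq:rec},
\[
\|e_T\|=\ip{p_{t_0}}{e_{t_0}}+\sum_{t=t_0}^{T-1}\ip{p_{t+1}}{W_t(y_t)-Z_ty_t+b'_t}.
\]
The numbers $\pi_t=\|p_t\|/\sigma^{T-t}$ are nondecreasing in $t$ and lie in $[0,1]$. Apply Lemma~\ref{le:step} to $W_t$, $y_t$, and $p_{t+1}$ with $\omega=\eta\Omega(r)$. Its second terms sum to
\[
\frac1{2r}\sum_{t=t_0}^{T-1}\sigma^{T-t}\|y_t\|^2(\pi_{t+1}-\pi_t)\le\frac1{2r}\max_{t_0\le t<T}\sigma^{T-t}\|y_t\|^2 .
\]
For all remaining terms, use $\|p_t\|\le\sigma^{T-t}$ and \eqref{eq:basic}.
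\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:itd}]
The first entry of the minimum follows by unrolling \eqref{eq:rec} and using $\|W_t(y_t)-Z_ty_t\|\le\eta L_JA_t^2/2$.

For the second entry, if $A_T>r$ then $\err_j\le2A_T\le2A_T^2/r$, which suffices. Otherwise Lemma~\ref{le:sum} applies with $t_0=0$, and its maximum is at most $A_T^2$. The forward lost lengths are nonnegative, and by \eqref{eq:rec} and \eqref{eq:basic} they telescope:
\[
\sum_{t<T}\sigma^{T-1-t}\big(\sigma\|y_t\|-\|W_t(y_t)\|\big)\le\sum_{t<T}\sigma^{T-1-t}\big(\sigma\|y_t\|-\|y_{t+1}\|+\eta L_f\big)=A_T-\|y_T\|\le A_T .
\]
Using $\|y_t\|\le A_t\le A_T$, we obtain $\err_j\le A_T^2/(2r)+2A_T^2/r+4\Omega(r)\Sigma_2+L_{f'}\Sigma_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:general}]
The choice $B=\partial^2v(\theta^{(t)})$ gives $\Omega(r)\le Kr^\alpha$. We also have $\Sigma_2\le\tau A_T^2$. For $\sigma\le1$ this follows from $A_t\le A_T$, and for $\sigma>1$ from $\sigma^{T-1-t}A_t^2\le\sigma^{t-T-1}A_T^2$. Now take $r=\min\{r_0,(\tau K)^{-1/(1+\alpha)}\}$ in Theorem~\ref{th:itd}.
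\end{proof}

\begin{proof}[Proof of Corollaries~\ref{co:monotone} and~\ref{co:strong}]
For every $u$, we have $\|Zu\|^2=\|u\|^2-2\eta\ip{u}{Su}+\eta^2\|Ju\|^2$.

In Corollary~\ref{co:monotone} we may therefore take $\sigma=(1+\eta^2\lambda^2)^{1/2}$ and $r_0=\infty$. Then $\sigma^T\le\sqrt e$, $A_T\le\sqrt e\,L_f\eta T$, $\Sigma_1\le\eta TA_T$, and $\tau\le\eta T$. Corollary~\ref{co:general} gives the claim.

In Corollary~\ref{co:strong} we get $\|Z\|^2\le1-\eta\mu\le\sigma^2$ on $\cU$. As $\cU$ is convex and $U(\theta^*)=\theta^*$, induction gives $\|\theta^{(t)}-\theta^*\|\le\sigma^t\|\theta^{(0)}-\theta^*\|$. So $\cU$ contains the balls of radius $r_0$ around all iterates. Moreover, $A_T\le2L_f/\mu\le r_0$, $\tau\le2/\mu$, and $\Sigma_1\le\tau A_T$. Corollary~\ref{co:general} again gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:aid}}
\begin{proof}
Let $\sigma=1-\eta\mu/2\le q$, $\delta=\|\theta^{(0)}-\theta^*\|$, and $P_M(\theta)=\sum_{m<M}Z(\theta)^m\Delta v_{-j}(\theta)$. Let $y_T^*$ be the true influence when training starts at $\theta^*$. The ITD estimate for that start is $P_T(\theta^*)$, so Corollary~\ref{co:strong} gives
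\[
\|P_T(\theta^*)-y^*_T\|\le\mathcal E .
\]
The counterfactual runs from $\theta^{(0)}$ and from $\theta^*$ both stay in $\cU$, where $U+\Delta v_{-j}$ has Lipschitz constant at most $\sigma+\eta L_{f'}\le q$. Hence $\|y_T-y^*_T\|\le2q^T\delta$. Summing a geometric tail gives $\|P_M(\theta^*)-P_T(\theta^*)\|\le(2L_f/\mu)q^{\min\{M,T\}}$. Finally, $\|Z(\theta)^m-Z(\theta^*)^m\|\le m\sigma^{m-1}\eta L_J\|\theta-\theta^*\|$ on $\cU$, so
\[
\|P_M(\theta^{(T)})-P_M(\theta^*)\|\le\Big(\frac{2L_{f'}}\mu+\frac{4L_fL_J}{\mu^2}\Big)q^T\delta .
\]
Adding the four bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mean}}
\noindent Assume the hypotheses of the theorem. Put $\varepsilon=\eta\mu\le1$, $\sigma=1-\varepsilon/2$, $\gamma=1-\varepsilon/16$, and $S_t=S(\theta^{(t)})$. Note that $\eta^2\lambda^2\le\varepsilon$. Define
\[
l_t=b_t^\top(\eta S_t)^{-1}b_t=\frac{\eta\,\ell_j^{(t)}}{N^2},\qquad
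\Lambda(t)=\sum_{k<t}\gamma^{t-1-k}l_k,\qquad
\Gamma_t=\ip{y_t}{y_t-W_t(y_t)},\qquad m_t=\max\Big\{1,\frac{\|y_t\|}{r}\Big\}.
\]
Then $\Lambda(T)=\Lambda_j$ and $\gamma^{T-t}\Lambda(t)\le\Lambda_j$. The influence may leave the ball of radius $r$, so we measure it by a Huber function. Let $H(x)=x$ for $0\le x\le r^2$ and $H(x)=2r\sqrt x-r^2$ for $x>r^2$, and put $H_t=H(\|y_t\|^2)$.

\begin{lemma}\label{le:energy}
For all $t\le T$,
\[
H_t+\sum_{k<t}\gamma^{t-1-k}\frac{\Gamma_k}{8m_k}\le49\Lambda(t),\qquad\|\hat y_t\|^2\le49\Lambda(t).
\]
\end{lemma}
\begin{proof}
Fix a step $t<T$ and omit its index.

\emph{Step 1: damping persists near the path.} Let $B$ attain the minimum for this $t$ in the definition of $\Omega(r)$. Let $0<\|h\|\le r/4$ and $h'=rh/\|h\|$. Monotonicity at $\theta+h'$ gives
\[
0\le\ip{y}{Sy}+\ip{y}{B[h',y]}+r\Omega(r)\|y\|^2 .
\]
We multiply this by $\|h\|/r$ and use $2r\Omega(r)\|y\|^2\le\mu\|y\|^2\le\ip{y}{Sy}$ to get
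\[
\ip{y}{J(\theta+h)y}\ge\Big(1-\frac{\|h\|}r\Big)\ip{y}{Sy}-2\Omega(r)\|h\|\|y\|^2\ge\tfrac12\ip{y}{Sy}.
\]
We have $\Gamma=\eta\int_0^1\ip{y}{J(\theta+sy)y}\,ds$. The integrand is at least $\mu\|y\|^2$ throughout, and at least $\ip{y}{Sy}/2$ for $s\le1/(4m)$. Thus
\begin{equation}\label{eq:Gamma}
\Gamma\ge\varepsilon\|y\|^2,\qquad \Gamma\ge\frac{\eta\ip{y}{Sy}}{8m}.
\end{equation}

\emph{Step 2: one update.} Write $w=W(y)$. Since $\|w-y\|^2\le\eta^2\lambda^2\|y\|^2\le\Gamma$,
\begin{equation}\label{eq:w}
\Gamma\le\|y\|^2-\|w\|^2=2\Gamma-\|w-y\|^2\le2\Gamma .
\end{equation}
Together with $\|b'\|\le\varepsilon\|y\|/16$, this gives $\|w+b'\|^2\le\|y\|^2-3\Gamma/4$ and $\|w+b'-y\|\le2\sqrt\Gamma$. Also $\|b\|^2\le\eta\lambda\,l\le l$. By the Cauchy--Schwarz inequality and \eqref{eq:Gamma},
\[
2\ip{y}{b}\le2\sqrt{8m\Gamma l}\le\frac\Gamma4+32ml,\qquad 2\ip{w+b'-y}{b}\le4\sqrt{\Gamma l}\le\frac\Gamma4+16l .
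\]
Expanding $\|(w+b')+b\|^2$ now yields
\begin{equation}\label{eq:onestep}
\|y_{t+1}\|^2\le\|y_t\|^2-\Gamma_t/4+49m_tl_t .
\end{equation}

\emph{Step 3: summation.} The function $H$ is concave with $H'(\|y_t\|^2)=1/m_t$. Hence $H_{t+1}\le H_t-\Gamma_t/(4m_t)+49l_t$. Moreover, $H_t\le2\|y_t\|^2/m_t\le2\Gamma_t/(\varepsilon m_t)$. Therefore
\[
H_{t+1}+\frac{\Gamma_t}{8m_t}\le\gamma H_t+49l_t,
\]
and unrolling proves the first claim. For $\hat y_t$, repeat Step 2 with $w=Z_t\hat y_t$, $b'=0$, $\Gamma=\eta\ip{\hat y_t}{S_t\hat y_t}$, and $m=1$; in this case \eqref{eq:Gamma} is immediate. The analogue of \eqref{eq:onestep} gives $\|\hat y_{t+1}\|^2\le\gamma\|\hat y_t\|^2+49l_t$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
Lemma~\ref{le:energy} contains the bound on $\|\widehat{\Delta\theta}_{-j}\|$. Let $t_0\in\{0,\dots,T\}$ be the least index such that $\|y_t\|\le r$ for all $t_0\le t<T$. We bound the terms of Lemma~\ref{le:sum}.

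If $t_0=0$, then $e_{t_0}=0$. Otherwise $r^2<H_{t_0-1}\le49\Lambda(t_0-1)\le64\Lambda(t_0)$. It follows that
\[
\|\hat y_{t_0}\|\le7\sqrt{\Lambda(t_0)}\le\frac{56\Lambda(t_0)}r,\qquad \|y_{t_0}\|\le\frac{H_{t_0}+r^2}{2r}\le\frac{57\Lambda(t_0)}r .
\]
Since $\sigma\le\gamma$, in both cases $\sigma^{T-t_0}\|e_{t_0}\|\le113\Lambda_j/r$.

For $t_0\le t<T$ we have $m_t=1$ and $\|y_t\|^2=H_t\le49\Lambda(t)$. So the maximum in Lemma~\ref{le:sum} is at most $49\Lambda_j$. By \eqref{eq:w}, $\|y_t\|(\sigma\|y_t\|-\|W_t(y_t)\|)\le\|y_t\|^2-\|W_t(y_t)\|^2\le2\Gamma_t$. Lemma~\ref{le:energy} and $\sigma\le\gamma(1-\varepsilon/4)$ give
\[
\sum_{t=t_0}^{T-1}\sigma^{T-1-t}\Gamma_t\le392\Lambda_j,\qquad
\sum_{t=t_0}^{T-1}\sigma^{T-1-t}\|y_t\|^2\le\frac{49\Lambda_j}{\gamma}\cdot\frac4\varepsilon\le\frac{210\Lambda_j}\varepsilon .
\]
By the Cauchy--Schwarz inequality and $\sum_k\sigma^k=2/\varepsilon$, also $\sum_{t=t_0}^{T-1}\sigma^{T-1-t}\|y_t\|\le21\sqrt{\Lambda_j}/\varepsilon$. We insert these bounds and $4\eta\Omega(r)\le2\varepsilon/r$ into Lemma~\ref{le:sum} and obtain the bound on $\err_j$.

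Finally, $N^{-1}\sum_j\Lambda_j\le16\nu/(N^2\mu)$, and the bound on the mean follows from Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
\emph{Step 1: construction.} We use two scales $\vartheta\ge r\ge60a$, chosen below. Put
\[
s(u)=\frac\vartheta r\sin\frac u\vartheta,\qquad q_\pm(\psi)=\int_0^\psi\big[2+(1\pm s(u))^2\big]\,du .
\]
Take $f(u)=u$, $g(u)=-u$, $D(\psi,x)=\psi x$, $G(\varphi,z)=\mu\varphi$, and
\[
R_\pm(\varphi,\psi)=\frac\mu2\varphi^2-\mu\int_0^\psi q_\pm(u)\,du .
\]
Half of the instances equal $NL_f$ and half equal $-NL_f$. Then
\[
v=\mu\big(\varphi-\psi,\ \varphi+q_\pm(\psi)\big),\qquad S=\mu\,\mathrm{diag}(1,q_\pm')\succeq\mu I,\qquad\|J\|\le\mu(1+\sup q_\pm').
\]
Start at $\theta^{(0)}=\theta^*=0$. All AGD iterates are then $0$. Since $q_\pm(0)=0$ and $q_\pm'(0)=3$, the two GANs are indistinguishable, and every leverage equals $N^2L_f^2/(3\mu)$.

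For part 1, take $\vartheta=r=\max\{60a,\ 3\mu/L_J,\ (6\mu/K)^{1/(1+\alpha)}\}$. Then $q'_\pm\le6$, $|q''_\pm|\le3/r$, and $|q'''_\pm|\le4/r^2$. Hence $\|J\|\le7\mu$, the Lipschitz constant of $J$ is at most $3\mu/r\le L_J$, and the $\alpha$-H\"older constant of $\partial J$ is at most $6\mu/r^{1+\alpha}\le K$.

For part 2, take $\vartheta=1$ and $r=\sqrt\mu\ge60a$. Then $\mu q'_\pm=2\mu+(\sqrt\mu\pm\sin\psi)^2$, which gives $\|J\|\le7$ and the claimed bounds on the derivatives.

In both parts Assumption~\ref{as:mono} holds, and it remains to show that the influences on $\varphi$ differ by at least $ca^2/r$.

\emph{Step 2: the nonlinear term has a fixed sign.} Let $n_\pm(\psi)=q_\pm(\psi)-3\psi=\int_0^\psi(\pm2s+s^2)$. For $|\psi|\le r$, the integral $2\int_0^\psi s=2(\vartheta^2/r)(1-\cos(\psi/\vartheta))$ lies between $11\psi^2/(12r)$ and $\psi^2/r$, while $|\int_0^\psi s^2|\le\psi^2/(3r)$. Thus
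\begin{equation}\label{eq:n}
\frac{\psi^2}{2r}\le\pm n_\pm(\psi)\le\frac{2\psi^2}r\qquad(|\psi|\le r).
\end{equation}
Write $y_t=(\varphi_t,\psi_t)$ and $\hat y_t=(\hat\varphi_t,\hat\psi_t)$. Since $|\psi_t|\le A_t\le2a\le r$, the bounds \eqref{eq:n} apply at every step.

\emph{Step 3: the discriminator moves.} Put $\varepsilon=\eta\mu$ and $\chi=1-2\varepsilon$. The matrix
\[
Z(0)-\chi I=\varepsilon\begin{pmatrix}1&1\\-1&-1\end{pmatrix}
\]
has square zero. Hence $Z(0)^k(0,1)^\top=(k\varepsilon\chi^{k-1},\ \chi^k-k\varepsilon\chi^{k-1})^\top$. Depending on $j$, the vector $\Delta v_{-j}$ is constantly $(0,\varepsilon a)^\top$ or $(0,-\varepsilon a)^\top$. We have $\sum_{k<t}\chi^k=(1-\chi^t)/(2\varepsilon)$ and $\sum_{k<t}k\chi^{k-1}\le(1-\chi^t)/(4\varepsilon^2)$, so
\[
|\hat\psi_t|\ge a(1-\chi^t)/4\ge a/5\qquad\text{for }t\ge1/\varepsilon .
\]
By \eqref{eq:rec},
\begin{equation}\label{eq:duhamel}
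y_t-\hat y_t=-\varepsilon\sum_{k<t}n_\pm(\psi_{t-1-k})\begin{pmatrix}k\varepsilon\chi^{k-1}\\ \chi^k-k\varepsilon\chi^{k-1}\end{pmatrix}.
\end{equation}
Its second row and \eqref{eq:n} give $|\psi_t-\hat\psi_t|\le(\frac12+\frac14)\,8a^2/r\le a/10$. Therefore $|\psi_t|\ge a/10$ and $\pm n_\pm(\psi_t)\ge a^2/(200r)$ for $t\ge1/\varepsilon$.

\emph{Step 4: the generators separate.} By \eqref{eq:n}, all terms in the first row of \eqref{eq:duhamel} have the same sign. Take $t=T$ and keep only the terms with $1\le k\le\lceil1/\varepsilon\rceil$. For these, $T-1-k\ge2/\varepsilon-2\ge1/\varepsilon$ and $\chi^{k-1}\ge(1-2\varepsilon)^{1/\varepsilon}\ge1/16$. The values of $k$ sum to at least $1/(2\varepsilon^2)$. Thus, in the GAN with regularizer $R_\pm$,
\[
\mp(\varphi_T-\hat\varphi_T)\ge\frac1{32}\cdot\frac{a^2}{200r}.
\]
The estimate $\hat\varphi_T$ is the same in both GANs, so their true influences on $\varphi$ differ by at least $a^2/(3200r)$.
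\end{proof}

\end{document}
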